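# The Exact Price of Projection Tying in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers whose query, key and value projections coincide (Q=K=V) are known to be universal approximators, but universality does not say how much larger a tied model must be than an untied one. We determine this cost. On sequences of length $L$, every Transformer with $n$ heads is approximated uniformly, to arbitrary accuracy, by one fixed fully tied architecture with $(L+1)n$ heads. For unmasked attention and $L\ge3$, the factor $L+1$ is optimal: there is an untied model with $n$ heads that stays at positive $L^1$ distance from every Q=K architecture with at most $Ln$ heads, whatever its depth, widths and weights. At fixed widths, tying therefore multiplies the depth needed for any target and accuracy by $O(L)$, and this order is attained. We also reduce the head count, head dimension and feed-forward width in the tied universality theorem from $O(Ld_{\rm hid})$ to one. Finally, we answer an open question on causal Q=K heads: a pattern with three nonzero entries per row and column can require dimension $\Omega(L^{1/3}/\log L)$, even with unrestricted feature norms.

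## 1 Introduction

A self-attention head reads its input through three projections, and experiments suggest that some of them can be shared (Kayyam et al., 2026). Anonymous (2026) studied such sharing theoretically. Their Theorem 2.1 shows that unmasked Q=K=V Transformers approximate every continuous map in $L^2$, using unbounded depth and head count, head dimension and feed-forward width $O(Ld_{\rm hid})$.

Their separations between tied and untied attention concern single heads. For whole models, they leave open a comparison with matching upper and lower bounds. Such a comparison must account for depth, since a deep tied model can move data between positions, combine heads and exploit diverging weights.

**Our contributions** are the following.

- **Universality with controlled overhead.** Any approximation achieved by an untied Transformer, in any $L^p$ norm including $p=\infty$, is achieved by a fully tied one with $L+1$ times as many heads. This holds with or without a causal mask (Theorem 2.1).
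- **A matching lower bound at every depth.** Without a mask, emulating one untied head can take exactly $L+1$ tied heads, and emulating $n$ can take more than $Ln$. With a causal mask, the total head dimension must grow by a factor $\Omega(L)$ (Theorem 2.2). This is our main result.
- **Minimal widths.** Tied universality holds with a single head of dimension one and one neuron per feed-forward layer (Proposition 2.1).
- **Sparse causal routing.** No function of the sparsity alone bounds the dimension needed by a causal Q=K head (Theorem 3.1).

### 1.1 Related Work

The universality proof of Anonymous (2026) builds on Yun et al. (2020) and Kajitsuka & Sato (2024). For $\alpha$-Hölder targets in $d_0$ variables it gives depth $O(\varepsilon^{-d_0/\alpha})$. This equals the untied upper bound of He et al. (2026), whose lower bound is $\Omega(\varepsilon^{-d_0/(4\alpha)})$, so these bounds leave room for a polynomial gap between the two classes.

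Hong et al. (2026) transfer approximation rates from multilayer perceptrons to Transformers through limits of a fixed architecture. We use the same notion of emulation. Karbevski & Mijoski (2025) eliminate a projection by reparameterization, which does not force symmetric logits. Sparse patterns in untied heads are treated by Likhosherstov et al. (2021) and Sanford et al. (2023). Appendix A credits the sources of our techniques.

### 1.2 Preliminaries

We use the architecture of Anonymous (2026), which has no layer normalization. A block applies the two maps

$$X\mapsto X+\sum_h \operatorname{Softmax}\big(XW_Q^{h}(XW_K^{h})^\top+M_{\rm MASK}\big)XW_V^{h}W_O^{h},$$

$$X\mapsto X+\sigma(XW_1^\top+\mathbf 1b_1^\top)W_2^\top+\mathbf 1b_2^\top ,$$

where $\sigma$ is the ReLU. Position $j$ is *visible* from $i$ if attention is unmasked, or if it is causal and $j\le i$.

An input $X\in[0,1]^{L\times m}$ is padded with zero columns to hidden dimension $d_{\rm hid}\ge m$. A positional embedding is added, the blocks are applied, and the first $m$ columns are returned. Function norms are taken over the unit cube, with the Frobenius norm on values.

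An *architecture* fixes the mask, the hidden dimension, the number of blocks, and the heads and feed-forward width of each block. A block may have no heads. The parameters $\theta$, including the positional embedding, are arbitrary reals subject to the stated tying. An architecture *emulates* $F$ if $\inf_\theta\|T_\theta-F\|_{L^\infty}=0$. Thus its weights may depend on the accuracy, but its size may not.

We say that a model has *widths* $(d_{\rm hid},H,d,W)$ if each block has at most $H$ heads of dimension $d$ and at most $W$ neurons. The letters $c,C$ denote absolute positive constants.

## 2 The Cost of Universality under Projection Tying

We begin with the upper bound.

**Theorem 2.1 (Tied emulation).** *Fix either mask. Let $T$ be a Transformer with $N$ blocks, $n$ heads in total, and widths $(d_{\rm hid},H,d,W)$. Then $T$ is emulated by a Q=K=V architecture with the same mask, $(L+1)n$ heads in total, at most $CLN$ blocks, and widths*

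$$\big(d_{\rm hid}+CHd,\ H,\ 3d+3,\ \max\{W,CHd\}\big).\tag{2.1}$$

The construction, given in Appendix B.1, spends a whole tied head on each row of each untied head. The next theorem shows that this is unavoidable.

Take $m=3$ and write the $i$-th token as $(q_i,k_i,o_i)$. For nonzero reals $\delta_1,\dots,\delta_n$, let $F_n$ preserve the first two columns and replace $o_i$ by

$$f_i=o_i+\sum_{h=1}^n\delta_h\frac{U_{h,i}}{P_{h,i}},\qquad U_{h,i}=\sum_jk_je^{hq_ik_j},\qquad P_{h,i}=\sum_je^{hq_ik_j},\tag{2.2}$$

where $j$ runs over the positions visible from $i$. The map $F_n$ is computed exactly by $n$ heads of dimension one, distributed among blocks in any way.

**Theorem 2.2 (Optimality).** *Let $L\ge3$, and suppose that a Q=K architecture satisfies $\inf_\theta\|T_\theta-F_n\|_{L^1}=0$.*

*(a) Without a mask, it has at least $Ln+1$ heads.*

*(b) With the causal mask, its head dimensions sum to at least $(L-2)n/7$.*

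Taking $n=1$, **the least number of unmasked tied heads that emulates $F_1$ is exactly $L+1$**, under both Q=K and Q=K=V. The heads defining $F_n$ already satisfy K=V, so this cost comes entirely from tying queries to keys.

**Proof idea.** We replace a limit of networks by one network whose weights are formal series. Its output lies in a ring of analytic functions whose only denominators come from Softmax rows. Unique factorization forces each $P_{h,i}$ to be such a denominator. If one unmasked head supplied two different $P_{h,i}$, the squared distance between two of its features would be a polynomial that changes sign. Appendix B.2 gives the proof.

**Parameter efficiency.** Fix $p\in[1,\infty]$ and widths $(d_{\rm hid},H,d,W)$. Let $N(F,\varepsilon)$ be the least depth at which an untied model of these widths has $L^p$ error below $\varepsilon$. Define $N_{\rm tied}(F,\varepsilon)$ likewise for Q=K=V models of widths (2.1). At fixed widths, depth is proportional to the number of block parameters.

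**Corollary 2.1 (Sharp depth comparison).** *For every $F$ and $\varepsilon$, and either mask,*

$$N_{\rm tied}(F,\varepsilon)\le CL\,N(F,\varepsilon).$$

*For unmasked attention, $L\ge 3$ and $m=3$, there is a continuous $F$ with*

$$\limsup_{\varepsilon\to0}\frac{N_{\rm tied}(F,\varepsilon)}{N(F,\varepsilon)}\ge L.$$

For fixed $L$, every untied approximation rate therefore transfers to fully tied models, for every function class.

**Minimal widths.** Theorem 2.2 requires the architecture to stay fixed as the error tends to zero. If the number of feed-forward layers may grow, the smallest possible widths suffice, with no padding.

**Proposition 2.1.** *Let $L,m\ge1$ and $1\le p<\infty$. Every continuous $F:[0,1]^{L\times m}\to\mathbb R^{L\times m}$ is an $L^p$ limit of unmasked Q=K=V Transformers of widths $(m,1,1,1)$, each having one head in total.*

This replaces the bound $\max\{H,d,W\}\le CLd_{\rm hid}$ of Anonymous (2026, Theorem 2.1) by $H=d=W=1$.

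## 3 Limitations of a Causal Head with Tied Q and K

A row-stochastic matrix is *$(k,\gamma)$-sparse* if each row and column has at most $k$ nonzero entries, and the nonzero entries of each row differ by a factor of at most $\gamma$. Anonymous (2026) show that an untied head approximates every such pattern in dimension $2k$, and that a causal Q=K head approximates every causal pattern in dimension $L-1$. They ask whether a dimension depending only on $k$ suffices in the tied case. It does not.

**Theorem 3.1 (Dimension lower bound).** *For every sufficiently large $L$ there is a lower-triangular $(3,1)$-sparse pattern $A$ such that, under the causal mask, every $Z\in\mathbb R^{L\times d}$ with*

$$\|\operatorname{Softmax}(ZZ^\top+M_{\rm MASK})-A\|_2\le 1/12$$

*has $d\ge cL^{1/3}/\log L$.*

No bound on $\|Z\|$ is assumed. An untied head needs only dimension six for this pattern.

**Proof idea.** Attention to the previous token makes squared feature norms decrease along the sequence. We measure this decrease over nested intervals. Where it grows slowly, the pattern forces many nearly orthogonal vectors. Where it grows quickly, the pattern forces many nearly obtuse vectors. Either alternative requires large dimension. See Appendix C.

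## 4 Conclusion

Tied and untied Transformers are separated at every depth by a factor linear in the sequence length. Measured in unmasked heads, the worst-case factor is exactly $L+1$.

**Limitations.** We count parameters but do not bound their precision, and the weights in Theorem 2.1 diverge as the error vanishes. The positive error floor in Theorem 2.2 depends on the architecture and is not explicit. Its proof does not cover layer normalization, which introduces further denominators. We do not determine the optimal exponent in Theorem 3.1.

# Appendix

## A The Proof Techniques and Their Sources

**Optimality.** Replacing limits by formal series is standard in border complexity (Bürgisser et al., 1997). Softmax requires series that admit exponentiation. Reading a network from its poles goes back to Fefferman (1994), and factoring exponential sums to Ritt (1927). Our contribution is to combine these ideas with the positivity of Gram logits, which limits each unmasked head to one of the required denominators.

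**Minimal widths.** The outline is that of Yun et al. (2020). One-neuron residual constructions are due to Lin & Jegelka (2018); see also Zhou et al. (2026).

**Sparse routing.** Clique minors are a known obstruction to low-rank Gram completion (Laurent & Varvitsiotis, 2011). There the inner products on edges are prescribed, whereas a head may choose their scales. Our dyadic estimate resembles the treatment of triangular truncation by Kwapień & Pełczyński (1970). The trace bound on rank is standard (Alon, 2003).

## B Technical Details in Section 2

### B.1 Proof of Theorem 2.1

Keep the hidden state of $T$ in the first $d_{\rm hid}$ columns, and add $O(Hd)$ work columns. Three further columns hold $1$, the position $j$, and its parity. These three are never changed, and all maps below are considered on states where they have those values.

Locally uniform limits of continuous maps are preserved by composition. The set of such limits for a fixed architecture is also closed under further locally uniform limits. We may therefore build the emulation in stages and take limits successively.

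**Feed-forward operations.** The identity $a=\sigma(a)-\sigma(-a)$ allows us to write affine functions of a token into work columns and to clear those columns. The flag $\mathbf 1\{j=i\}$ takes three neurons. For a flag $\chi\in\{0,1\}$ and $|a|\le B$,

$$\chi a=\sigma(a-B(1-\chi))-\sigma(-a-B(1-\chi)).$$

So we can also multiply by positional flags, exactly on any compact set. Temporary columns are cleared before and after each stage.

**Key biases and free values.** Given stored features $u_j,\beta_j,v_j$, use the tied projection $z_j=(u_j,\ M+\beta_j/M,\ v_j/M)$. Then

$$\langle z_t,z_j\rangle=\langle u_t,u_j\rangle+\beta_j+(M^2+\beta_t)+O(M^{-2}).$$

The term $M^2+\beta_t$ cancels in Softmax. Let the output projection multiply the last part of $z_j$ by $M$. As $M\to\infty$, one tied head computes attention with logits $\langle u_t,u_j\rangle+\beta_j$ and values $v_j$.

Now fix a head of $T$, with queries, keys and values $q_j,k_j,v_j\in\mathbb R^d$. Put $p_j=(q_j+k_j)/2$ and $y_j=(q_j-k_j)/2$, so that $\langle q_j,k_j\rangle=\|p_j\|^2-\|y_j\|^2$.

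**Step 1: One head computes all $\|y_t\|^2$.** Use the two parity flags as values, and take

$$u_j=\big(\sqrt\Lambda\, j,\ \eta y_j\mathbf 1\{j\text{ even}\},\ \eta y_j\mathbf 1\{j\text{ odd}\}\big),\qquad \beta_j=-\Lambda j^2/2.$$

Up to a row constant, the logits are $-\Lambda(t-j)^2/2+\eta^2\langle y_t,y_j\rangle\mathbf 1\{t\equiv j \bmod 2\}$. Position $t$ can read off its total weight $w_t$ on the opposite parity. If $\nu_t\ge1$ of the positions $t\pm1$ are visible, then

$$\lim_{\eta\to0}\lim_{\Lambda\to\infty}\frac{1-e^{\Lambda/2}w_t/\nu_t}{\eta^2}=\lim_{\eta\to0}\frac{1-e^{-\eta^2\|y_t\|^2}}{\eta^2}=\|y_t\|^2 .$$

The number $\nu_t$ is determined by the flags for $t=1$ and $t=L$. If $\nu_t=0$, the token sees only itself, its bias in Step 2 is irrelevant, and we store zero.

**Step 2: One head computes row $i$.** Use the values $v_j$. Set $u_i=(\eta q_i,p_i)$ and $\beta_i=-\|y_i\|^2$. For $j\ne i$, set $u_j=(k_j/\eta,0)$ and $\beta_j=0$. Row $i$ has logits

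$$\langle q_i,k_j\rangle+\eta^2\|q_i\|^2\mathbf 1\{j=i\}.$$

Keep the output at position $i$ only, and let $\eta\to0$. Doing this for $i=1,\dots,L$ reproduces the head.

**Step 3: Assembly.** Treat the heads of one block in parallel. Add their projected outputs to the hidden state, and apply that block's feed-forward layer. This takes $O(L)$ blocks and $L+1$ tied heads per original head. The head dimensions are $2d+4$ and $3d+1$, both at most $3d+3$. Each auxiliary feed-forward layer uses $O(Hd)$ neurons. ∎

### B.2 Proof of Theorem 2.2

We use three published results. Write $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$.

**Fact 1** (Wilkie, 1996; van den Dries, 1998). The structure $\mathbb R_{\exp}$ is o-minimal. In particular, the sets in a definable family have a uniformly bounded number of connected components.

**Fact 2** (van den Dries et al., 1994; 1997). The logarithmic-exponential series of countable support form an elementary extension $\mathbb T$ of $\mathbb R_{\exp}$. Its elements are Hahn series $a=\sum a_{\mathfrak m}\mathfrak m$ with real coefficients, over an ordered group of monomials. Write $a=a^\uparrow+a^0+a^\downarrow$ for the parts with $\mathfrak m>1$, $\mathfrak m=1$ and $\mathfrak m<1$. Then $\exp(a^\uparrow)$ is a monomial, and

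$$\exp a=\exp(a^\uparrow)\,e^{a^0}\sum_{r\ge0}(a^\downarrow)^r/r!\,.\tag{B.1}$$

In a product, or a power series in an infinitesimal, each monomial receives only finitely many contributions.

The restriction to countable support is harmless. Such series are closed under field operations, restricted analytic functions, $\exp$ and $\log$, so they form an elementary substructure by the 1994 paper. We call $a$ *finite* if $a^\uparrow=0$. On finite elements, $a\mapsto a^0$ is a ring homomorphism. If a sum of squares is finite, then so is each term.

**Fact 3** (Ax, 1971, Theorem 3). If real-analytic functions $g_1,\dots,g_s$ on $\mathbb R^{d_0}$ are $\mathbb Q$-linearly independent modulo constants, then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(g_1,\dots,g_s,e^{g_1},\dots,e^{g_s})\ge s+\operatorname{rank}(\partial g/\partial X).$$

Let $d_0=3L$, and let $\mathbb K\subset\mathbb R$ be a countable field. Define $\mathcal A$ as the smallest ring of functions on $\mathbb R^{d_0}$ that contains $\mathbb K$ and the coordinates $X$, and is closed under

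$$g\mapsto e^g,\qquad (g_1,\dots,g_r)\mapsto 1/(e^{g_1}+\dots+e^{g_r}).$$

This ring is countable, and its members are real-analytic on all of $\mathbb R^{d_0}$.

**Lemma B.1.** *If $g_1,\dots,g_r\in\mathcal A$ are $\mathbb Q$-linearly independent modulo constants, then the coordinates $X$ and $e^{g_1},\dots,e^{g_r}$ are algebraically independent over $\mathbb R$.*

*Proof.* Fix finite expressions for the $g_j$. Let $\Gamma$ consist of the $g_j$, the coordinates, and every argument of an exponential in these expressions. Extend $g_1,\dots,g_r$ to a maximal subset $g_1,\dots,g_s$ of $\Gamma$ that is independent modulo constants.

For each $g\in\Gamma$, the function $e^g$ is algebraic over $E=\mathbb R(X,e^{g_1},\dots,e^{g_s})$. Every member of $\Gamma$ is rational in $X$ and these exponentials, so it too is algebraic over $E$. The Jacobian of $g_1,\dots,g_s$ has rank $d_0$, because $\Gamma$ contains the coordinates. Fact 3 gives $\operatorname{trdeg}_{\mathbb R}E\ge s+d_0$, so the generators of $E$ are independent. ∎

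**Lemma B.2.** *Let $P$ be a real Laurent polynomial with $r\ge3$ terms whose exponents are affinely independent. Then $P$ is irreducible. Every nonzero multiple of $P$ with at most $r$ terms equals $P$ times a single term.*

*Proof.* Extend the $r-1$ differences from one fixed exponent to a rational basis, and pass to a finer lattice. This is an injective monomial substitution. It preserves the number of terms, so it sends nonunits to nonunits. Up to a unit, it turns $P$ into

$$b_0+b_1t_1^M+\dots+b_{r-1}t_{r-1}^M,\qquad b_j\ne0.$$

The polynomial $b_0+\sum_{j\ge2}b_jt_j^M$ is nonconstant and coprime to its $t_2$-derivative, hence squarefree. Eisenstein's criterion in $t_1$ gives irreducibility.

Newton polytopes add under multiplication, so a nonzero multiple of $P$ has a Newton polytope of dimension at least $r-1$. If the multiple has at most $r$ terms, it has exactly $r$, with affinely independent exponents. It is then irreducible by the first part, and hence associate to $P$. ∎

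*Proof of Theorem 2.2.*

**Step 1: Uniform approximation on a subcube.** Define

$$S_0=\{X\in[0,1]^{d_0}:\|T_\theta(X)-F_n(X)\|_F<\varepsilon\},\qquad S_r=\{X:X+[0,\rho]e_r\subset S_{r-1}\}$$

for $1\le r\le d_0$. These are definable families in $(\theta,\varepsilon,\rho)$. By Fact 1, their intersections with axis-parallel lines have at most $B$ components, with $B$ independent of $(\theta,\varepsilon,\rho)$. Hence $\operatorname{vol}S_r\ge\operatorname{vol}S_{r-1}-B\rho$.

For each $\varepsilon>0$, Markov's inequality gives a $\theta$ with $\operatorname{vol}S_0\ge1/2$. Taking $\rho=1/(4Bd_0)$ shows that $S_0$ contains a cube of side $\rho$, and therefore a cell of a fixed finite grid. Some cell $\mathcal Q$ occurs for arbitrarily small $\varepsilon$. Thus

$$\forall\varepsilon>0\ \ \exists\theta\ \ \forall X\in\mathcal Q:\quad\|T_\theta(X)-F_n(X)\|_F<\varepsilon .$$

**Step 2: One network with series weights.** This sentence is first-order, so it holds in $\mathbb T$. Take $\varepsilon$ infinitesimal and fix corresponding tied parameters $\theta$ in $\mathbb T$. Let $\mathbb K$ be the countable field generated by their coefficients and the $\delta_h$.

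A nonzero analytic function vanishes on a null set. We can therefore fix a real point $x\in\mathcal Q$ at which no nonzero member of $\mathcal A$ vanishes. Evaluation at $x$ is injective on $\mathcal A$ and commutes with $\exp$. We identify each function in $\mathcal A$ with its value at $x$. In particular, an identity between such values holds on all of $\mathbb R^{d_0}$.

Run the network on $x$. The constant term of its output is $F_n(x)$.

**Step 3: The available denominators.** Consider row $t$ of a head with logits $S_{tj}=\langle z_t,z_j\rangle\in\mathbb T$. Let $J_t$ be the set of visible $j$ that maximize $S_{tj}^\uparrow$. By (B.1), the leading coefficient of $\sum_j\exp S_{tj}$ is

$$D_t=\sum_{j\in J_t}e^{S_{tj}^0}.\tag{B.2}$$

Suppose that a ring $\mathcal B$ with $\mathbb Q\subset\mathcal B\subset\mathbb R$ is closed under $\exp$. The series with all coefficients in $\mathcal B$ are closed under sums, products and $\exp$. They are closed under ReLU because $\sigma(a)\in\{0,a\}$. By the geometric series, they also contain $1/a$ whenever they contain $a$ and its leading coefficient is invertible in $\mathcal B$.

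Induction over the layers now shows that every computed coefficient lies in the smallest $\exp$-closed ring containing $\mathbb K$, the coordinates, and the reciprocals of the quantities (B.2) used so far. This ring is contained in $\mathcal A$. It is also contained in the ring generated by $\mathbb R$, $X$, $\exp\mathcal A$ and those reciprocals, since the intersection of that ring with $\mathcal A$ is $\exp$-closed. Consequently,

$$f_i\cdot\Big(\prod D_t\Big)^M\in\mathbb R[X,\ e^g:g\in\mathcal A]\tag{B.3}$$

for some $M$. The product is over all heads and rows. In the causal case it need only include rows $t\le i$, since output $i$ uses no others.

**Step 4: Every target denominator occurs.** Only finitely many exponentials appear in (2.2), (B.2) and (B.3). Choose $g_1,\dots,g_r\in\mathcal A$, independent modulo constants, such that each exponent is a constant plus an integer combination of them. By Lemma B.1,

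$$\mathbb R[X,e^{\pm g_1},\dots,e^{\pm g_r}]$$

is a Laurent polynomial ring over $\mathbb R[X]$, and hence a unique factorization domain.

Consider all pairs $(h,i)$ in the unmasked case, and those with $i\ge3$ in the causal case. The exponents of $P_{h,i}$ are affinely independent, so $P_{h,i}$ is irreducible by Lemma B.2. The differences $hq_i(k_j-k_{j'})$ determine $(h,i)$, so distinct pairs give nonassociate elements. Also, $P_{h,i}$ does not divide $U_{h,i}$, in which the coefficient of $k_1$ is a unit.

It follows that $f_i$ has valuation $-1$ at $P_{h,i}$. By (B.3), $P_{h,i}$ divides some $D_t$, with $t\le i$ in the causal case. We say that this row *serves* $(h,i)$.

This $D_t$ has no more terms than $P_{h,i}$. By Lemma B.2, it equals $P_{h,i}$ times a single term. Therefore a row serves at most one pair, $J_t$ contains every visible position, and $t=i$ in the causal case. Matching terms gives a permutation $\pi$ of the visible positions such that

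$$S_{tj}-S_{tj'}\text{ is finite},\qquad (S_{tj}-S_{tj'})^0=hq_i\,(k_{\pi(j)}-k_{\pi(j')}).\tag{B.4}$$

**Step 5: An unmasked head serves at most one pair.** Suppose that rows $t\ne t'$ of one head serve $(h,i)$ and $(h',i')$. By (B.4),

$$\|z_t-z_{t'}\|^2=(S_{tt}-S_{tt'})+(S_{t't'}-S_{t't})$$

is finite. Every coordinate of $z_t-z_{t'}$ is thus finite, with constant term in $\mathcal A$. Taking constant terms shows that

$$hq_i(k_a-k_b)+h'q_{i'}(k_{a'}-k_{b'}),\qquad a\ne b,\quad a'\ne b',$$

is a sum of squares in $\mathcal A$. This polynomial is therefore nonnegative on all of $\mathbb R^{d_0}$. It is odd in $q$, so it vanishes identically. This forces $i=i'$ and $h=h'$. Hence at least $Ln$ heads serve pairs.

**Step 6: The first unmasked attention layer serves no pair.** Before the first layer that contains heads, tokens are processed separately. Fixing the ReLU signs at $x$, a head in that layer has features $z_j=A_jx_j+b_j$. The entries of $A_j$ and $b_j$ are series with coefficients in $\mathbb K$.

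Suppose that row $t$ serves $(h,i)$. For $j\ne t$, each series coefficient of $S_{tt}-S_{tj}$ is a polynomial over $\mathbb K$ in $x_t,x_j$. By (B.4), $i$ and $\pi(t)$ lie in $\{t,j\}$ for every $j\ne t$. Since $L\ge3$, we obtain $i=\pi(t)=t$. The part of $(S_{tt}-S_{tj})^0$ of degree two in $x_t$ is then $hq_tk_t$.

On the other hand, the coefficient of each monomial $\mathfrak m>1$ in $S_{tt}-S_{tj}$ vanishes at $x$, hence identically. Its part of degree two in $x_t$ shows that $A_t^\top A_t$ is finite, and so $A_t$ is finite. Thus $hq_tk_t=\|A_t^0x_t\|^2$ identically, which is impossible because the left side changes sign. At least one further head is needed, proving (a).

**Step 7: The causal case.** Suppose that a head of dimension $d$ has $4s$ serving rows. List them as $a_1<a_1'<b_1<b_1'<a_2<\dots<b_s'$, and form the $s\times s$ matrix

$$G_{\mu\nu}=\langle z_{b_\mu'}-z_{b_\mu},\ z_{a_\nu'}-z_{a_\nu}\rangle .$$

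For $\nu\le\mu$, apply (B.4) to rows $b_\mu,b'_\mu$. For $\nu>\mu$, apply it to rows $a_\nu,a'_\nu$. All entries are finite, and their constant terms are polynomials linear in $q$.

The variable $q_{b'_\mu}$ occurs exactly in the entries $(\mu,\nu)$ with $\nu\le\mu$. The coefficient of $\prod_\mu q_{b'_\mu}$ in $\det G^0$ is therefore a triangular determinant with nonzero diagonal. Hence $\det G\ne0$ and $s\le d$.

The head thus serves at most $4d+3\le7d$ pairs. There are $(L-2)n$ pairs, proving (b). ∎

### B.3 Proof of Corollary 2.1

The upper bound follows from Theorem 2.1, since uniform convergence implies $L^p$ convergence.

For the lower bound, choose the $\delta_n$ recursively, starting from $\delta_1=1$. There are finitely many Q=K architectures with at most $Ln$ blocks, at most $Ln$ heads, and all widths at most $n$. By Theorem 2.2(a), there is $\varepsilon_n>0$ such that each is at $L^1$ distance at least $2\varepsilon_n$ from $F_n$. Arrange that $\varepsilon_n\le\varepsilon_{n-1}/2$, and take $0<\delta_{n+1}<\varepsilon_n/(2\sqrt L)$.

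Every ratio in (2.2) lies in $[0,1]$ on the cube. Hence $F_n$ converges uniformly to a continuous $F$ with $\|F-F_n\|_{L^\infty}<\varepsilon_n$. This gives $N(F,\varepsilon_n)\le\lceil n/H\rceil$. Once $n$ exceeds the widths (2.1), it also gives $N_{\rm tied}(F,\varepsilon_n)>Ln/H$. ∎

### B.4 Proof of Proposition 2.1

On bounded sets, compositions of one-neuron layers perform three operations.

1. They apply any increasing piecewise linear map to one coordinate. Use $u\mapsto u+a\sigma(u-b)+b'$ with $a>-1$, one breakpoint at a time.
2. They add any continuous piecewise linear function of the first coordinate to another coordinate.
3. They apply $u\mapsto u+2\sigma(-u)=|u|$ to one coordinate.

**Quantization.** Use the embedding $E_{ij}=i$. For each entry $(i,j)$ and each $0\le a<M$, choose a representative in $(i+a/M,\ i+(a+1)/M)$. Choose all representatives linearly independent over $\mathbb Q$. Let $G(X)$ replace each entry of $X+E$ by its representative. For large $M$, the map $F(G(X)-E)$ is within $\varepsilon/2$ of $F(X)$ almost everywhere.

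**Contextual mapping.** Use one head with tied projection $\eta\mathbf 1_m$ and output projection $\eta^{-1}e_1^\top$. As $\eta\to0$, the first coordinate of token $i$ tends to $G_{i1}+L^{-1}\sum_{j,l}G_{jl}$. By linear independence, this number determines $(G,i)$. Fix $\eta$ small enough that these finitely many first coordinates remain distinct.

**Value mapping.** Operation 2 sets coordinates $2,\dots,m$ to their targets in $F(G-E)$. Perturb the first-coordinate targets slightly to make them distinct. Operation 1 followed by operation 3 moves the smallest point to any chosen rank, preserving the order of the others. These moves generate every permutation. Once the order is correct, operation 1 reaches the targets.

We obtain a continuous network $R$ with $\|R(G)-F(G-E)\|_F<\varepsilon/4$ for all $G$. In each column, the quantizer is a nondecreasing step function on $[1,L+1)$. It is a bounded almost-everywhere limit of maps of type 1. Precomposing $R$ with these maps and applying dominated convergence completes the proof. ∎

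## C Technical Details in Section 3

### C.1 Proof of Theorem 3.1

The notation in this appendix is local. Let $n=2^h$ be the largest power of two at most $c_0L^{1/3}/\log L$, where $c_0$ is a small constant. Put $p=\lfloor (L-1)/(6n^2)\rfloor$.

**Step 1: The pattern.** Attach one extra child to each leaf of a complete binary tree of depth $h$. Call these children *ports* $1,\dots,n$. A *cluster* consists of $3n-1$ consecutive tokens listing this tree in preorder. A *segment* is a concatenation

$$U_p,\dots,U_1,\ I_0,\ V_1,\dots,V_p$$

of $2p$ clusters and a *core* $I_0$ of $2p$ tokens. The sequence consists of token 1, then $n$ segments, then any remaining tokens. Link the following pairs:

- consecutive tokens;
- each parent and child in a cluster;
- the $2p$ roots of a segment with its core tokens, by a perfect matching;
- for each $i\le p$ and segments $a<b$, both ports numbered $b$ in $U_i,V_i$ of segment $a$ with both ports numbered $a$ in $U_i,V_i$ of segment $b$.

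Let $A_{11}=1$, and let each later row be uniform on the earlier tokens linked to it. A first child immediately follows its parent, so each token has at most three earlier and three later neighbors. Token 1 has only one neighbor. Thus $A$ is $(3,1)$-sparse.

**Step 2: Geometric consequences.** Let $z_t$ be the rows of $Z$. Every attention entry has error at most $1/12$. Comparing entries within a row gives, for every link $s<t$ and every $r\le t$,

$$\langle z_t,z_r\rangle\le\langle z_t,z_s\rangle+1,\qquad \|z_t\|^2\le\langle z_t,z_s\rangle-1.\tag{C.1}$$

Put $w_t=-\|z_t\|^2$. Expanding squares, and using the link $t-1<t$ for the second inequality, gives

$$\|z_t-z_s\|^2\le w_t-w_s-2\quad\text{for links }s<t,\tag{C.2}$$

$$\|z_t-z_s\|^2\ge w_{t-1}-w_s-2\quad\text{for all }s<t.\tag{C.3}$$

So $w$ increases by at least 2 at each step. For an interval $I$, write $w(I)=w_{\max I}-w_{\min I}$. By (C.2) and Cauchy–Schwarz, the features in $I$ have diameter at most $\sqrt{Lw(I)}$.

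Within a segment, put $I_i=U_i\cup I_{i-1}\cup V_i$ and $W_i=w(I_i)$. Let $\Delta_i$ be the feature of the root of $V_i$ minus that of the root of $U_i$. By (C.3),

$$\|\Delta_i\|^2\ge W_{i-1}+2(3n-1)-2\ge W_{i-1}+4n.\tag{C.4}$$

Set $\delta=(40(h+1))^{-2}$. Call $i$ *slow* in this segment if $W_i\le(1+\delta)W_{i-1}$, and *fast* otherwise.

**Step 3: Each $i$ is slow in at most $4d$ segments.** Suppose that $i$ is slow in $g$ segments, and let $a,b$ range over them. In segment $a$, set $\xi_{a,\rm root}=\Delta_i/\|\Delta_i\|$. For any other tree node $\nu$, let $\xi_{a,\nu}$ be its parent-to-child increment in $V_i$ minus that in $U_i$, divided by $\|\Delta_i\|$.

The parent-to-child intervals at a given depth cover each step of a cluster at most twice. By (C.2), (C.4) and slowness,

$$\sum_{\operatorname{depth}\nu=l}\|\xi_{a,\nu}\|^2\le\theta_l^2,\qquad \theta_0=1,\quad\theta_l=2\sqrt\delta\ \ (1\le l\le h+1).$$

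Note that $\sum_l\theta_l=21/20$, and put $\rho=(21/20)^2-1$.

Let $\nu_l(b)$ be the depth-$l$ ancestor of port $b$. The sum $x_{ab}=\sum_l\xi_{a,\nu_l(b)}$ is the difference between the two ports $b$ in segment $a$, divided by $\|\Delta_i\|$. Define $H_{ab}=\langle x_{ab},x_{ba}\rangle$. The four links between the ports, with (C.1) and (C.4), give $|H_{ab}|\le1/(2n)$ for $a\ne b$. Also $|H_{aa}-1|\le\rho$. In nuclear norm,

$$\|H-I\|_*\le\rho g+\sqrt g\cdot\frac{g}{2n}\le(\rho+\tfrac12)g.$$

Write $H=\sum_{l,l'}H^{l,l'}$, where $H^{l,l'}_{ab}=\langle\xi_{a,\nu_l(b)},\xi_{b,\nu_{l'}(a)}\rangle$. On the rectangle $\{\nu_{l'}(a)=\nu',\ \nu_l(b)=\nu\}$, this matrix equals $YY'^\top$, where $Y$ has rows $\xi_{a,\nu}$ and $Y'$ has rows $\xi_{b,\nu'}$. Its nuclear norm there is at most $\|Y\|_F\|Y'\|_F$. Summing over rectangles and applying Cauchy–Schwarz gives $\|H^{l,l'}\|_*\le g\theta_l\theta_{l'}$.

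Hence $\|H-H^{0,0}\|_*\le\rho g$. Since $H^{0,0}$ is a Gram matrix of rank at most $d$,

$$g-d\le\|I-H^{0,0}\|_*\le(2\rho+\tfrac12)g\le\tfrac34g .$$

Thus $g\le4d$.

**Step 4: Each segment has $O(d\log^3L)$ fast indices.** Greedily choose $0=i_0<i_1<\dots<i_r\le p$ with

$$W_{i_j-1}\ge L^5\,W_{i_{j-1}+1}.$$

Each choice, and the final remainder, uses $O(\delta^{-1}\log L)=O(\log^3L)$ fast indices. It suffices to prove $r\le8d$.

Fix a core token $o$. By (C.4), one of the two roots at level $i_j$, say $t_j$, satisfies

$$\|u_j\|\ge\tfrac12\sqrt{W_{i_j-1}},\qquad u_j:=z_{t_j}-z_o.$$

Keep $r'\ge r/2$ of these roots on the same side of the core. Let $s_j$ be the core token matched to $t_j$. Put $t_j'=t_j+1$ if the roots are on the right, and $t_j'=t_j-1$ if they are on the left.

For kept indices $l<j$, apply the first inequality of (C.1) to the links $\{s_j,t_j\}$ and $\{t_l,t'_l\}$. In each case compare with the earlier endpoint of the other link, which is visible. Adding gives

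$$\langle z_{t_j}-z_{t_l'},\ z_{t_l}-z_{s_j}\rangle\le2.$$

Let $\kappa=2/L^2$. By the diameter bound, the first vector is within $\sqrt{LW_{i_l+1}}\le\kappa\|u_j\|$ of $u_j$. The second is within $\sqrt{LW_0}\le\kappa\|u_l\|$ of $u_l$. Moreover, $2\le LW_0\le\kappa^2\|u_j\|\|u_l\|$. Therefore

$$\frac{\langle u_j,u_l\rangle}{\|u_j\|\|u_l\|}\le2\kappa+2\kappa^2\le\frac1L\le\frac1{r'}.$$

Let $G$ be the Gram matrix of the normalized kept vectors. Its positive entries sum to at most $2r'$, and the sum of all its entries is nonnegative. Thus $\|G\|_F^2\le\sum|G_{jl}|\le4r'$. Now $r'^2=(\operatorname{tr}G)^2\le d\|G\|_F^2$ gives $r'\le4d$, as required.

**Step 5: Conclusion.** Suppose that $d\le n/8$. By Step 3, at least half of all segment–index pairs are fast, so some segment has at least $p/2$ fast indices. Step 4 gives $p\le Cn\log^3L$. Since $p\ge L/(12n^2)$, we obtain

$$L\le 12Cn^3\log^3L\le12Cc_0^3L,$$

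which is false for small $c_0$. Hence $d>n/8\ge cL^{1/3}/\log L$. ∎
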